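# Nonlinear instability of autonomous vehicle platoons with limits on engine power

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant limits on acceleration are harmless to a platoon that starts in equilibrium, provided that the leading vehicle respects them and the control law has a nonnegative impulse response. This guarantee is shown to fail when the limits are on power. The platoon consists of identical vehicles with instantaneous response, the constant headway time law and no upper bound on velocity. The gains are any that give a nonnegative impulse response. Either the initial velocity or the velocity at which the power limit takes over must exceed an explicit bound. If the leader accelerates once, at its limit, to a sufficiently high velocity and then cruises, the peak velocity of vehicle $n$ grows at least as $n^{3/4}$ and a collision occurs. Unbounded growth also occurs if the limits fall off as an arbitrarily small power of the velocity. For constant power and a constant deceleration limit, the growth is at least as $n^{1/2}$ if the power is large enough. With a constant deceleration limit, and a power limit that takes over at a sufficiently high velocity, there is a sharp threshold for the fraction of its limit that the leader can use without ever saturating a follower. The threshold is about 0.926 and does not depend on the gains.

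## 1. Introduction

An adaptive cruise control (ACC) system should attenuate a disturbance as it passes back through a platoon. The usual design keeps the headway near $hv$, where $v$ is the velocity and $h$ the headway time [2]. With sensitivity $\alpha$ and relative-velocity gain $k$, the linear theory gives string stability when $\alpha+2k>2/h$ [3].

Davis [1] asked whether stability survives limits on acceleration. For $k=1/h$ and an equilibrium initial state he proved that the limits are inherited: if the leader obeys $|a|\le a_{max}$, so does every follower, and the motion stays linear. The reason is that each acceleration is a weighted average of past accelerations of the vehicle ahead. The same holds for any law with a nonnegative impulse response, a property that has become a design principle for collision avoidance [4, 5].

Other work on saturation is of two kinds. The first describes its effects. Jovanović et al. [6] studied the peaking caused by initial errors in long platoons. Zhou et al. [7] found, in experiments and simulations, that a follower overshoots after its leader accelerates faster than it can. Li and Zhou [8] treated periodic forcing by the describing function approximation. The second kind secures stability by design. Bingöl and Schmidt [9] derived conditions and leader trajectories that keep engine and brake forces unsaturated. Trakas, Bechlioulis and Berger [10] proved safety under force limits for a funnel controller.

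Above a certain velocity an engine is limited by its power, so that the available acceleration falls as $1/v$ (see, e.g., [11]). The deceleration obtained from the powertrain at a fixed retarding power falls in the same way. My aim is to find what such limits do to a platoon that would be safe with constant limits.

I prove that they make it unstable, for every pair of gains with a nonnegative impulse response. The vehicles are identical, respond instantaneously and have no upper bound on velocity. They start in equilibrium, subject to the velocity condition (2.9) below. The leader accelerates at its limit up to a sufficiently high velocity and need never slow down. Nevertheless the peak velocities grow without bound along the platoon, and vehicles collide (Theorem 1). If the deceleration limit is constant, I also need the power to be large enough. I know of no earlier proof that one finite maneuver within the limits can destabilize a platoon of this kind. For a constant deceleration limit I also find the sharp power reserve that restores inheritance, when the power limit takes over at a sufficiently high velocity (Theorem 2).

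The model is set out in Sec. 2, and Sec. 3 develops a comparison principle for velocity profiles. Sec. 4 locates the onset of saturation for each vehicle. Unbounded growth and collisions are derived in Sec. 5 and the power reserve in Sec. 6. Sec. 7 summarizes the results and their restrictions.

## 2. Model with velocity-dependent limits

The leading vehicle is $n=0$ and its followers are $n=1,2,\dots$. The headway is $H_n=x_{n-1}-x_n-D$, where $D$ is the vehicle length plus a margin. A collision means $H_n<0$. The equation of motion is

$$a_n=\min\{f(v_n),\ \max[-b(v_n),A_n]\},\tag{2.1}$$

$$A_n=\alpha\,[V_{op}(H_n)-v_n]+k\,(v_{n-1}-v_n),\qquad V_{op}(H)=\max(H,0)/h,\tag{2.2}$$

with $\alpha>0$ and $k\ge0$. The limits are constant below a corner velocity $v_c$ and fall off above it:

$$f(v)=a_{max}\min\{1,(v_c/v)^p\},\qquad b(v)=b_{max}\min\{1,(v_c/v)^q\}.\tag{2.3}$$

The simple model of [1] has $p=q=0$, $b_{max}=a_{max}$ and a cap $v_{max}$ on $V_{op}$. I return to the cap in Sec. 5. For $p=1$ the power per unit mass is limited to $a_{max}v_c$. Throughout, $0<p\le1$ and $0\le q\le p$.

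For $t\le0$ all vehicles have velocity $v_{in}\ge0$ and headway $hv_{in}$. I call the leader *admissible* if $v_0$ is nonnegative and Lipschitz, with $-b(v_0)\le a_0\le f(v_0)$. The right side of Eq. (2.1) is Lipschitz, so the motion exists for all time and is unique. Velocities remain nonnegative because $A_n\ge0$ when $v_n=0$. As is usual in questions of string stability, the equations are continued even if a headway becomes negative.

From now on time is measured in units of $h$, so that $\alpha$ and $k$ stand for $h\alpha$ and $hk$. I restore $h$ in the two theorems. While vehicle $n$ is unsaturated and $H_n\ge0$,

$$v_n=g*v_{n-1},\qquad \int_0^\infty g(t)e^{-st}dt=\frac{ks+\alpha}{s^2+(\alpha+k)s+\alpha}.\tag{2.4}$$

The impulse response $g$ can be nonnegative only if the denominator has real roots $-\mu_2\le-\mu_1<0$. In that case

$$g(t)=ke^{-\mu_2t}+(\alpha-k\mu_1)\int_0^te^{-\mu_1(t-t')}e^{-\mu_2t'}dt'.\tag{2.5}$$

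Thus $g\ge0$ exactly when the roots are real and $k\mu_1\le\alpha$, that is, when

$$k\ge1,\qquad\text{or}\qquad \alpha>1\ \text{ and }\ k\ge2\sqrt\alpha-\alpha.\tag{2.6}$$

I assume (2.6) in the rest of the paper. It contains both the line $k=1/h$ and the collision-free region for stopping found in [1]. Under (2.6), $g$ is a bounded probability density, positive for $t>0$, with moments of all orders. Its mean is 1 and its variance is

$$\sigma^2=2(M-1)/\alpha,\qquad M=k+\alpha/2.\tag{2.7}$$

In particular $M>1$, which is the string stability condition.

In the linear motion

$$H_n=\bar g*v_{n-1}\ge0,\qquad \bar g(t)=\int_t^\infty g(t')dt'\quad(t\ge0),\tag{2.8}$$

and the point $(v_n,a_n)$ is an average of earlier points $(v_{n-1},a_{n-1})$. Consequently any convex set of allowed points $(v,a)$ is inherited. This is the argument of [1]. It fails for $p>0$ because the set $a\le f(v)$ is not convex.

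Let $w_0=\max(v_{in},v_c)$ and $\varepsilon=hf(w_0)/w_0$. In Secs. 4 and 5 I assume

$$(1+4\varepsilon)^3\le M,\qquad k\varepsilon\le\alpha.\tag{2.9}$$

This holds for any gains in (2.6) if $v_{in}$ or $v_c$ is large enough. For $h=1$ s, $\alpha=2$ s$^{-1}$, $k=1$ s$^{-1}$ and $a_{max}=1$ m/s$^2$, it is sufficient that $w_0\ge16$ m/s.

Finally, put

$$m=\frac1{1+p},\qquad \nu=1-m=mp,\tag{2.10}$$

and choose the unit of velocity so that $f(v)=mv^{-p}$ for $v\ge v_c$. Then $f(v)\le mv^{-p}$ and $b(v)\le Bv^{-q}$ for all $v>0$, where $B=b_{max}v_c^q$ in these units. I call $\tau=v^{1+p}$ the *age* of a vehicle with velocity $v$. Its age increases at a rate of at most 1. A vehicle accelerating at its limit above $v_c$ ages at rate exactly 1, and its velocity is

$$V(\tau)=\tau^m.\tag{2.11}$$

## 3. Comparison of velocity profiles

This section shows that the linear response preserves the relation "accelerates harder at every velocity." Comparing profiles by their steepness goes back to Kolmogorov, Petrovskii and Piskunov [12]. For convolutions it usually rests on log-concavity of the kernel [13], which fails here when $k>1$. I use instead a condition on the steeper profile.

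Call $y(t)$ a *ramp* if it has the following properties:

- It is continuous, and constant for $t\le0$.
- It has a continuous, positive, bounded derivative for $t>0$, and tends to infinity.
- The function $Ly=k\dot y+\alpha y$ is nondecreasing.

If $y$ is a ramp, so is $g*y$, because $L(g*y)=g*Ly$. Moreover $g*y$ is continuously differentiable for all $t$, with zero derivative at $t=0$.

Let $t_y(w)\ge0$ be the time at which $y=w$. For $w>y(0)$ let $F_y(w)=\dot y(t_y(w))$ be the acceleration at velocity $w$. For a Lipschitz function $z\ge y(0)$, not necessarily monotone, I write $y\succeq z$ if

$$\dot z(t)\le F_y(z(t))\quad\text{for almost all } t \text{ with } z(t)>y(0).\tag{3.1}$$

Equivalently, the continuous function

$$\phi(t)=t_y(z(t))-t\tag{3.2}$$

is nonincreasing.

Suppose that $y\succeq z$. Fix a shift $\zeta$ and let $\Delta(t)=y(t+\zeta)-z(t)$. Then $\Delta(t)>0$ exactly when $\phi(t)<\zeta$. Since $\phi$ is nonincreasing and $\phi(t)\ge-t$, this happens on an interval $(t_0,\infty)$ with $-\infty<t_0\le\infty$. For almost all $t>t_0$,

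$$Lz(t)\le Ly\big(t_y(z(t))\big)\le Ly(t+\zeta).\tag{3.3}$$

(Where $z=y(0)$, one has $\dot z=0$ almost everywhere, and the middle term is read as $\alpha y(0)$.)

Now let $Y=g*\Delta$. Because $g\ge0$, $Y\le0$ for $t\le t_0$. For $t>t_0$, Eqs. (2.4) and (3.3) give

$$\Big(\frac d{dt}+\mu_2\Big)\big(\dot Y+\mu_1Y\big)=L\Delta\ge0.\tag{3.4}$$

If $Y(t_1)>0$, then $t_1>t_0$ and $\dot Y+\mu_1Y>0$ at some time in $(t_0,t_1)$. By Eq. (3.4) this quantity remains positive afterwards. Thus $Y>0$ for all $t\ge t_1$.

Let $\tilde\phi$ be the function (3.2) formed from $g*y$ and $g*z$. I have shown, for every $\zeta$, that $\tilde\phi(t_1)<\zeta$ implies $\tilde\phi(t)<\zeta$ for $t\ge t_1$. Hence $\tilde\phi$ is nonincreasing, and

$$y\succeq z\quad\Longrightarrow\quad g*y\succeq g*z.\tag{3.5}$$

## 4. Onset of saturation

Here the leader accelerates at its limit forever. Its velocity $u_0$ equals $v_{in}$ for $t\le0$ and obeys $\dot u_0=f(u_0)$ for $t>0$. I first construct candidate velocities $u_n$, then estimate where they saturate, and finally verify that they solve Eq. (2.1).

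Given $u_{n-1}$, let $y_n=g*u_{n-1}$, and let $t_n$ be the first time at which $\dot y_n=f(y_n)$. Define

$$u_n=y_n\quad(t\le t_n),\qquad \dot u_n=f(u_n)\quad(t\ge t_n).\tag{4.1}$$

The onset velocity is $w_n=y_n(t_n)$ and the onset age is $\tau_n=w_n^{1+p}$. If there is no such time, put $u_n=y_n$ and $w_n=\tau_n=\infty$.

By (2.9), $kf(v)+\alpha v$ is nondecreasing for $v\ge v_{in}$, since $|f'|\le\varepsilon$ there. So every $u_n$ is a ramp. Also $\dot y_n(t)\le a_{max}\int_0^tg<a_{max}$, and therefore $w_n>w_0$.

**Ordering of the onsets.** The function $F_{u_n}$ equals $F_{y_n}$ below $w_n$, where it is less than $f$, and equals $f$ above $w_n$. In particular $u_0\succeq u_1$. Suppose $u_{n-1}\succeq u_n$. Eq. (3.5) gives $F_{y_n}\ge F_{y_{n+1}}$. It follows that $w_n\le w_{n+1}$, and then that $u_n\succeq u_{n+1}$. By induction,

$$w_0<w_1\le w_2\le\cdots.\tag{4.2}$$

The same description of $F_{u_n}$ shows that

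$$y_n\succeq z\ \text{ and }\ \dot z\le f(z)\quad\Longrightarrow\quad u_n\succeq z.\tag{4.3}$$

**Bound on the onset age.** For a profile $z>w_0$, let $\Pi[z]=\dot z/f(z)=z^p\dot z/m$ be the fraction of the limit in use. I construct a bounded profile whose linear evolution reaches $\Pi=1$.

Fix a smooth function $\psi$ with $1\le\psi\le3$ and $0\le\psi'\le1$, such that $\psi'$ vanishes outside a bounded interval and $\psi(\xi)=\xi$ near $\xi=2$. Put $Z=\psi^m$. For $0<\eta<1$ and a large time scale $\Lambda$, let

$$z_0(t)=(\eta\Lambda)^mZ(t/\Lambda),\qquad z_j=g*z_{j-1}.\tag{4.4}$$

Let $S_j$ be a sum of $j$ independent variables with density $g$. Put $s=j/\Lambda^2$, $\xi=(t-j)/\Lambda$ and $X=(S_j-j)/\Lambda$. Then

$$z_j(t)=(\eta\Lambda)^m\,\mathbb E\,Z(\xi-X).\tag{4.5}$$

Here $\mathbb EX=0$, $\mathbb EX^2=\sigma^2s$ and $\mathbb EX^4=O(s^2)$, so that $\mathbb E|X|^3=O(s^{3/2})$. Taylor expansion of $Z$ and $Z'$ gives, uniformly in $\xi$ and for $s\le1$,

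$$\Pi[z_j]=\eta\Big[\psi'(\xi)+\frac{\sigma^2s}{2m}\big(pZ^{p-1}Z'Z''+Z^pZ'''\big)+O(s^{3/2})\Big].\tag{4.6}$$

The coefficient of $s$ in the bracket is bounded. At $\xi=2$ it equals

$$\frac{\sigma^2}{8}\big[pm(m-1)+(m-1)(m-2)\big]=\frac{\sigma^2\nu}{8}>0.\tag{4.7}$$

Hence there are positive constants $s_0$, $K_1$ and $K_2$, depending only on $\alpha$, $k$ and $p$, such that for $s\le s_0$

$$\Pi[z_j]\ge\eta(1+K_1s)\ \text{ at }\xi=2,\qquad \Pi[z_j]\le\eta(1+K_2s)\ \text{ for all }\xi.\tag{4.8}$$

Choose $1/\eta=1+K_1s_0/2$. Take $\Lambda$ so large that $(\eta\Lambda)^m>w_0$ and $s_0\Lambda^2\ge2$. Let $j^*$ be the least index for which $\Pi[z_j]\ge1$ at some time. By (4.8) it exists, and

$$\frac{K_1s_0}{2K_2}\Lambda^2\le j^*\le s_0\Lambda^2.\tag{4.9}$$

Now $u_0\succeq z_0$. Eqs. (3.5) and (4.3) give $u_j\succeq z_j$ for $j<j^*$, and then $y_{j^*}\succeq z_{j^*}$. So $F_{y_{j^*}}\ge f$ at a velocity no greater than $(3\Lambda)^m$, which means $\tau_{j^*}\le3\Lambda$.

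This holds for every large $\Lambda$. In view of (4.2) and (4.9), all $\tau_n$ are finite and

$$\tau_n\le C\sqrt n\qquad\text{for all sufficiently large } n,\tag{4.10}$$

where $C\ge1$ depends only on $\alpha$, $k$ and $p$.

**Persistence of saturation.** Suppose $v_{n-1}=u_{n-1}$. Up to time $t_n$ the linear solution has $0\le\dot y_n\le f(y_n)$ and a nonnegative headway, so $v_n=u_n$ there. At $t_n$, Eq. (4.2) gives $u_{n-1}(t_n)>w_n\ge w_{n-1}$. The vehicle ahead is therefore already saturated and above $v_c$. For $t\ge t_n$,

$$u_n=V(\tau),\qquad u_{n-1}=V(\tau+\ell_n),\qquad \tau=\tau_n+t-t_n,\tag{4.11}$$

with a constant lag $\ell_n>0$.

This lag is at most 2. To see it, let $T=\tau_n+\ell_n$. I may assume $T>1$. Age increases at a rate of at most 1, so

$$u_{n-1}(t_n-r)\ge\max(T-r,0)^m\ge T^m(1-r/T)\qquad(r\ge0).$$

Averaging against $g$ gives $w_n\ge T^m(1-1/T)$. Thus $\tau_n\ge T(1-1/T)^{1+p}\ge T-2$.

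Let $J_n=A_n-f(u_n)$ be the excess of the command over the limit, evaluated along the candidate motion. The headway is increasing, so $V_{op}$ is in its linear range. Differentiation using Eq. (4.11) gives

$$\frac{dJ_n}{d\tau}=V'(\tau)\,Q(1/\tau,\ell_n),\tag{4.12a}$$

$$Q(\lambda,\ell)=\alpha\int_0^\ell(1+r\lambda)^{-\nu}dr+k(1+\ell\lambda)^{-\nu}-\alpha-k+\nu\lambda.\tag{4.12b}$$

Only the range $0\le\lambda\le w_0^{-1-p}=(1+p)\varepsilon$ is needed. In that range $k\nu\lambda\le k\varepsilon\le\alpha$, so

$$\frac{\partial Q}{\partial\ell}=(1+\ell\lambda)^{-\nu}\Big[\alpha-\frac{k\nu\lambda}{1+\ell\lambda}\Big]\ge0.\tag{4.13}$$

For $1\le\ell\le2$, (2.9) also gives

$$-\frac{\partial Q}{\partial\lambda}=\nu\Big[\alpha\int_0^\ell\frac{r\,dr}{(1+r\lambda)^{1+\nu}}+\frac{k\ell}{(1+\ell\lambda)^{1+\nu}}-1\Big]\ge\nu\Big[\frac M{(1+4\varepsilon)^2}-1\Big]\ge\gamma,\tag{4.14}$$

where $\gamma=\nu(M^{1/3}-1)>0$.

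As a function of time, $J_n$ is continuously differentiable near $t_n$. It is negative before $t_n$ and zero at $t_n$. Hence $Q(1/\tau_n,\ell_n)\ge0$. On the other hand $Q(0,1)=0$, so (4.14) gives $Q(1/\tau_n,1)<0$. By (4.13), $\ell_n>1$. I can therefore use (4.14) with $\ell=\ell_n$, and obtain

$$\frac{dJ_n}{d\tau}\ge\gamma\,V'(\tau)\Big(\frac1{\tau_n}-\frac1\tau\Big)\ge0\qquad(\tau\ge\tau_n).\tag{4.15}$$

So the command never falls back below the limit, and $u_n$ solves Eq. (2.1). By uniqueness and induction, $v_n=u_n$ for all $n$.

Each follower thus saturates and then trails its predecessor by more than the headway time, $1<\ell_n\le2$. Its headway builds up a surplus that it has no power to remove.

## 5. Growth and collisions

I now let the leader leave the endless ramp at a finite time. The surplus headway keeps each follower accelerating after its predecessor has stopped doing so, and the question is for how long.

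Say that vehicle $n$ *reaches age* $T$ if $v_n=u_n$ up to the time at which $u_n=V(T)$. Let $\bar\tau\ge\max(\tau_n,1)$, and suppose that vehicle $n-1$ reaches an age $T\ge8\bar\tau$ at time $t_*$. Nothing is assumed about its later motion except that it obeys the limits.

Up to $t_*$ vehicle $n$ moves as in Sec. 4. Its age at $t_*$ is $T-\ell_n\ge T/2$. Integrating (4.15) from $T/4$ to $T/2$ shows that, on the endless ramp,

$$J_n\ge c_1T^m/\bar\tau\quad\text{for } t\ge t_*,\qquad c_1=\tfrac12\gamma\,(2^{-m}-4^{-m}).\tag{5.1}$$

Let $d(r)$ be the distance by which vehicle $n-1$ has fallen behind its endless-ramp position at time $t_*+r$. Then $d(0)=\dot d(0)=0$. As long as $v_{n-1}\ge T^m/2$,

$$\ddot d\le V'(T+r)+b(v_{n-1})\le\beta,\qquad \beta=mT^{-mp}+2^qBT^{-mq}.\tag{5.2}$$

The deceleration of vehicle $n-1$ is at most $\beta$ during this time. So (5.2) holds at least while $\beta r\le T^m/2$. Define

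$$R=\Big(\frac{c_2T^m}{\beta\bar\tau}\Big)^{1/2},\qquad c_2=\min\Big\{\frac{c_1}M,\frac12\Big\}.\tag{5.3}$$

Suppose $R\ge1$. Then $\beta R\le\beta R^2\le T^m/2$, so for $0\le r\le R$

$$\alpha d+k\dot d\le\beta\Big(\frac{\alpha r^2}2+kr\Big)\le M\beta R^2\le c_1T^m/\bar\tau.\tag{5.4}$$

Since $V_{op}(H)\ge H$, the command along the motion $v_n=u_n$ satisfies

$$A_n-f(u_n)\ge J_n-\alpha d-k\dot d\ge0\qquad(0\le r\le R).\tag{5.5}$$

By uniqueness this motion is the true one up to $t_*+R$. Therefore, if $R\ge1$,

$$\text{vehicle } n \text{ reaches age } T+R-2.\tag{5.6}$$

To iterate (5.6), put

$$\rho=\frac{1+q}{2(1+p)}\in\Big[\frac14,\frac12\Big],\qquad \kappa=\frac3{4(1-\rho)}\in\Big[1,\frac32\Big],\qquad T_n=K(n+N)^\kappa.\tag{5.7}$$

Note that $\kappa\rho-\frac14=\kappa-1$. I will choose $K$ and the integer $N$ so that vehicle $n$ reaches $T_n$ whenever vehicle $n-1$ reaches $T_{n-1}$.

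Let $j=n-1+N$, $T=Kj^\kappa$ and $\bar\tau=C\sqrt j$. For fixed $K$ and large $N$, Eqs. (4.2) and (4.10) give $\tau_n\le\tau_j\le\bar\tau$, and also $T\ge8\bar\tau$, for all $n\ge1$. It remains to arrange that

$$R\ge2+T_n-T_{n-1}.\tag{5.8}$$

First suppose $(p,q)\ne(1,0)$, so that $\kappa>1$. Since $q\le p$ and $T\ge1$, we have $\beta\le(1+2B)T^{-mq}$. Hence

$$R\ge c_3K^\rho j^{\kappa-1},\qquad c_3=\Big[\frac{c_2}{C(1+2B)}\Big]^{1/2},\qquad T_n-T_{n-1}\le3Kj^{\kappa-1}.\tag{5.9}$$

Choose $K$ so small that $c_3K^\rho\ge4K$. Then choose $N$ large enough that also $KN^{\kappa-1}\ge2$. This gives (5.8).

Next suppose $(p,q)=(1,0)$, so that $\kappa=1$ and $m=1/2$. Take $K=1$. For large $N$ we have $\beta\le2B$ and $R^2\ge c_2/(2BC)$. So (5.8) holds if $B\le c_2/(18C)$. In the original units $B^2=hb_{max}^2/(2a_{max}v_c)$, and the requirement becomes

$$a_{max}v_c\ge C_0\,h\,b_{max}^2,\tag{5.10}$$

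where $C_0$ depends only on $h\alpha$ and $hk$.

In either case, if the leader reaches age $T_0$, then every vehicle $n$ reaches age $T_n$ and attains the velocity $T_n^m$.

Now suppose that the leader's velocity is bounded. Each lag is at most 2, so vehicle $n$ reaches age $T_n$ at a time $t\le T_n+2n+\text{const}$. This is $O(T_n)$ because $n\le T_n/K$. In the last $T_n/2$ units of this time its velocity is at least $(T_n/2)^m$. At time $t$, therefore,

$$\sum_{i=1}^nH_i=nv_{in}+\int_0^t(v_0-v_n)\,dt'\le O(T_n)-(T_n/2)^{1+m}.\tag{5.11}$$

The mean of these $n$ headways tends to $-\infty$. This proves the following result.

**Theorem 1.** *Let $h\alpha$ and $hk$ satisfy (2.6), let $0<p\le1$ and $0\le q\le p$, and assume (2.9). If $(p,q)=(1,0)$, assume also (5.10). Then there are a finite velocity $v_*$ and a constant $c>0$ with the following property. Let the platoon start in equilibrium. Let the leader accelerate at its limit from $v_{in}$ to $v_*$, and move in any admissible way afterwards. Then for all $n\ge1$*

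$$\sup_tv_n(t)\ge c\,n^{\chi},\qquad \chi=\frac3{2(1+2p-q)}.\tag{5.12}$$

*If the leader's velocity is bounded, for example if it simply remains at $v_*$, then $\inf_{n,t}H_n(t)=-\infty$. A sufficiently long platoon therefore has a collision, whatever safety margin is included in $D$.*

The exponent is $3/4$ when both limits are on power. It is $1/2$ for constant power with a constant deceleration limit. For equal limits, $b=f$, the theorem applies however small $p>0$ is, whereas at $p=0$ no admissible leader causes a collision or a velocity overshoot. Within this family, the constant limits of [1] are the only stable case.

The collision does not depend on continuing the equations through negative headways. If no headway ever became negative, the equations would apply throughout and Eq. (5.11) would give a contradiction.

The collision also survives a sufficiently high speed limit. It involves finitely many vehicles during a finite time, and their headways are bounded. Capping $V_{op}$ at a large enough $v_{max}$ leaves this motion unchanged.

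## 6. Power reserve

Theorem 1 raises the question of how much of its power the leader can safely use. In this section $p=1$ and $q=0$, so that $f(v)=\min\{a_{max},1/(2v)\}$ in the units of Sec. 2. For some $0<\theta\le1$ the leader is admissible and obeys

$$-b_{max}\le a_0\le\theta f(v_0).\tag{6.1}$$

The linear motion (2.4) inherits the constant deceleration limit, and its headways are nonnegative by (2.8). It is therefore the true motion exactly when it satisfies $a_n\le f(v_n)$ for all $n$.

Let $y$ be the start from rest: $y=0$ for $t\le0$ and $\dot y=\theta f(y)$ for $t>0$. It is a ramp if $ka_{max}/v_c\le\alpha$. Then $y\succeq v_0$ for every leader obeying (6.1). Let $Y_n(t)=\mathbb E\,y(t-S_n)$ be the linear response of vehicle $n$ to $y$. By Eq. (3.5), $Y_n\succeq v_n$ in the linear motion. The start from rest is thus the worst case, and it suffices to test whether $\dot Y_n\le f(Y_n)$.

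For small $n$ I use $f(v')\le f(v)(1+|v-v'|/v_c)$. The standard deviation of $y(t-S_n)$ is at most $a_{max}\sigma\sqrt n$, so

$$\dot Y_n=\theta\,\mathbb Ef\big(y(t-S_n)\big)\le\theta f(Y_n)\big(1+\sigma\sqrt n\,a_{max}/v_c\big).\tag{6.2}$$

For large $n$, fix $t$ and put

$$X_n=\frac{n-S_n}{\sigma\sqrt n},\qquad W(z)=\frac{y(t-n+\sigma\sqrt n\,z)}{(\theta\sigma\sqrt n)^{1/2}}.\tag{6.3}$$

Then $W\ge0$, $0\le(W^2)'\le1$, and

$$2Y_n\dot Y_n=2\theta\,\mathbb EW(X_n)\,\mathbb EW'(X_n).\tag{6.4}$$

Let $\varphi_n$ be the density of $X_n$. Let $\varphi$ be the density of a standard normal variable, now denoted by $X$. For independent, identically distributed summands with a bounded density and a finite third moment, the local limit theorem [14, Ch. VII] gives

$$\delta_n=\sup_z\,(1+z^2)\,|\varphi_n(z)-\varphi(z)|\to0.\tag{6.5}$$

From $|W(z)^2-W(0)^2|\le|z|$ follow the two bounds $|W(z)-W(0)|\le|z|^{1/2}$ and $W(0)\,|W(z)-W(0)|\le|z|$. They imply

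$$\int\frac{W\,dz}{1+z^2}\le C_1[1+W(0)],\tag{6.6a}$$

$$\int\frac{W'\,dz}{1+z^2}=\int\frac{2z\,[W(z)-W(0)]}{(1+z^2)^2}\,dz\le\frac{C_1}{1+W(0)},\tag{6.6b}$$

with an absolute constant $C_1$. The factors $1+W(0)$ cancel in the product (6.4). Hence

$$2Y_n\dot Y_n=2\theta\,\mathbb EW(X)\,\mathbb EW'(X)+O(\delta_n),\tag{6.7}$$

uniformly in $t$, $a_{max}$ and $v_c$.

The Gaussian product can be maximized exactly. Define

$$\Phi(\xi)=\mathbb E\sqrt{\max(\xi+X,0)},\qquad \Gamma=\sup_\xi\,2\Phi(\xi)\Phi'(\xi).\tag{6.8}$$

Choose $\xi$ so that $\Phi(\xi)=\mathbb EW(X)$, and let $W_\xi(z)=\sqrt{\max(\xi+z,0)}$. If $W<W_\xi$ at one point, the same is true at all later points, because $(W^2)'\le1$. The two functions have equal means, so there is a $z_*$ with $(z-z_*)(W-W_\xi)\le0$ for all $z$. Gaussian integration by parts then gives

$$\mathbb EW'(X)=\mathbb E\,XW(X)\le\mathbb E\,XW_\xi(X)=\Phi'(\xi).\tag{6.9}$$

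Consequently

$$2Y_n\dot Y_n\le\theta\Gamma+O(\delta_n).\tag{6.10}$$

The constant $\Gamma$ is finite by (6.6). To evaluate it, note that $\Phi''+\xi\Phi'=\Phi/2$, with $\Phi(0)\approx0.4111$ and $\Phi'(0)\approx0.4300$. Summing the power series gives $\Gamma\approx1.080$, attained near $\xi=2.0$.

Suppose $\theta\Gamma<1$. By (6.10) there is an $n_0$, depending only on $\theta$ and the gains, such that $2Y_n\dot Y_n\le1$ for $n\ge n_0$. Since also $\dot Y_n\le a_{max}$, this gives $\dot Y_n\le f(Y_n)$. For $n<n_0$ the same inequality follows from (6.2) if $a_{max}/v_c$ is small enough.

Suppose instead that $\theta\Gamma>1$, and let the leader obey $\dot v_0=\theta f(v_0)$ from any initial velocity. The derivation of Eq. (6.7) applies with $v_0$ in place of $y$. We have $v_0(t)^2=\theta\max(t,0)+O(1)$, so at $t=n+\xi\sigma\sqrt n$ the function $W$ tends uniformly to $W_\xi$. In the linear motion at that time,

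$$2v_na_n\to2\theta\,\Phi(\xi)\Phi'(\xi).\tag{6.11}$$

The limit exceeds 1 for a suitable $\xi$. So the linear motion violates the power limit at a finite $n$ and a finite time, after which the leader may stop accelerating. The two cases together give the second result.

**Theorem 2.** *Let $h\alpha$ and $hk$ satisfy (2.6), let $p=1$ and $q=0$, and let the platoon start in equilibrium at any velocity.*

*(a) If $\theta<1/\Gamma$, there is an $\varepsilon_0>0$, depending only on $\theta$, $h\alpha$ and $hk$, such that the following holds when $ha_{max}/v_c\le\varepsilon_0$. For every admissible leader obeying (6.1), no follower's command ever exceeds the limits, no velocity leaves the range of the leader's velocity, and no collision occurs.*

*(b) If $\theta>1/\Gamma$, some maneuver of finite duration obeying (6.1) drives the command of some follower beyond its power limit.*

## 7. Conclusions

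With constant limits, a nonnegative impulse response keeps a platoon of any length in the linear regime behind an admissible leader. That guarantee rests on the convexity of the allowed set of velocities and accelerations, and a power limit removes the convexity.

Under the assumptions of Theorem 1, the result is an instability. Vehicle $n$ saturates by age $C\sqrt n$, lags by more than the headway time, and stores a surplus of headway. The surplus carries it to a higher velocity than its predecessor was shown to reach, which gives the next vehicle longer to store its own surplus. One finite acceleration of the leader is thereby amplified without bound and ends in a collision.

For constant power and a constant deceleration limit, a reserve restores the guarantee if the corner velocity is high enough. The leader may use any fraction of its limit below $1/\Gamma\approx0.926$, and no larger threshold prevents saturation in all long platoons. Above the threshold I have proved saturation. I have proved instability only for a leader that uses its full limit.

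The results concern identical vehicles with instantaneous response and gains in (2.6). Drag is omitted, and unbounded growth requires that there be no speed limit, although the collision persists for a sufficiently high one. The constants in the proof are not optimized, and I do not claim that $v_*$ lies within the range of highway speeds. Whether the power condition (5.10) can be dropped when the deceleration limit is constant remains open.
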